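\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{On the number of stable coalitions among firms that share a common-pool resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask into how few coalitions, each with a non-empty core, firms with a common linear technology can be divided when a manager rations a limited resource without waste. Two coalitions were known to suffice if the resource is scarce only for the grand coalition. We prove that five suffice for arbitrary demands if the manager may give priority to the coalitions formed. The partition and the rule depend only on the demands and the cap. For a manager with only this information, and for the optimistic core, five is best possible. For the pessimistic core, or a known technology, we obtain a lower bound of three. If instead equal demands must receive equal amounts, $n$ firms may need $n/2$ coalitions, and for $n\geq 8$ there may be no partitionally stable partition at all.
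\end{abstract}

\section{Introduction}

In this paper we study how much cooperation can be saved when a cap on a resource, such as water or emission permits, makes it impossible for all the firms in a sector to work together. The firms can still form several coalitions. The amount that each one obtains depends on what the others demand, and so does its ability to keep its members. We look for the smallest number of coalitions that can always be held together.

Owen (1975) proved that firms which pool their resources in a linear technology can always divide their profit in a stable way. Guti\'{e}rrez et al. (2016) added a capped, externally managed input, obtaining linear production situations with a common-pool resource ($LPP$ situations). These lead to games in partition function form (Thrall and Lucas, 1963), which have a pessimistic and an optimistic core (Funaki and Yamato, 1999). Both cores can be empty. For this reason Guti\'{e}rrez et al. (2016) call a partition \emph{partitionally stable} if each of its blocks has a non-empty core and no merger of blocks has one. Their Proposition 12 covers the case in which the grand coalition is the only partition whose demand exceeds the cap. There a partitionally stable partition exists and has at most two blocks. Like their other existence results for these games, it uses the demands and the cap, and nothing else about the technology.

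The same authors later studied a competitive version of the model, the use of bankruptcy rules, and a supply chain formulation (Guti\'{e}rrez et al., 2017, 2018, 2019). For games without externalities, the study of coalition structures goes back to Aumann and Dr\`{e}ze (1974). Stability against splits and mergers is treated by Apt and Witzel (2009) and Yang (2023), and Lee et al. (2026) optimize over partitions whose blocks have non-empty cores. Without externalities a partitionally stable partition always exists: start from singletons and merge for as long as possible. For general $LPP$ situations we know of no earlier result on existence or on the number of blocks.

We show that the hypothesis of Proposition 12 can be removed if the manager chooses the rationing rule and two is replaced by five. Knowing only the demands and the cap, the manager can name at most five coalitions and a rule under which all of them have non-empty optimistic cores (Theorem \ref{upper}). Our main construction shows that this is false with four (Theorem \ref{lower}). The matching lower bound concerns the optimistic core and a manager who does not know the technology. With the pessimistic core and a known technology, we show that two coalitions are still too few (Example \ref{fourteen}).

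The freedom to discriminate between coalitions is essential. Under the proportional rule, every pattern of stable and unstable blocks of three or more firms occurs in some $LPP$ situation, and a restricted version of this holds simultaneously for all rules that treat equal demands equally (Theorem \ref{universal}). Hence such rules guarantee neither a bounded number of blocks nor the existence of a partitionally stable partition.

Section 2 fixes the model and the notions of stability. Section 3 proves the upper and lower bounds, Section 4 deals with symmetric rules, and Section 5 lists what remains open.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of firms. In an $LPP$ situation $(A,B,p,r,c)$, firm $i$ owns a bundle $b^{i}\in\mathbb{R}_{+}^{q}$ of private resources, which is column $i$ of $B$, and $b^{S}=\sum_{i\in S}b^{i}$. The production matrix $A\geq 0$ has $q+1$ rows. The last one corresponds to the common-pool resource, which has cap $r>0$ and unit cost $c$. This row and at least one other are strictly positive, and the prices satisfy $p_{j}>c\,a_{(q+1)j}$. A coalition $S$ that may buy up to $z$ units earns
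\[
F(S,z)=\max\Big\{\sum_{j}\big(p_{j}-c\,a_{(q+1)j}\big)x_{j}\ :\ Ax\leq\binom{b^{S}}{z},\ x\geq 0\Big\}.
\]
Its \emph{demand} $d_{S}$ is the least $z$ that maximizes $F(S,z)$. As in Guti\'{e}rrez et al. (2016), demands of non-empty coalitions are assumed positive. We put $d_{\emptyset}=0$, and $d(O)=\sum_{S\in O}d_{S}$ for a family $O$ of coalitions. We use three standard facts.

\begin{itemize}
\item[(F1)] $F(S,\cdot)$ is concave, vanishes at $0$, increases strictly up to $d_{S}$ and is constant afterwards.
\item[(F2)] $F(S\cup T,z+z')\geq F(S,z)+F(T,z')$ for disjoint $S$ and $T$.
\item[(F3)] (Owen, 1975) For each $S$ there is a division of $F(S,d_{S})$ among its members that gives every $T\subseteq S$ at least $F(T,d_{T})$.
\end{itemize}

Given the demands and the cap, a \emph{rule} assigns to every partition $P$ of $N$ awards $z_{S}(P)$, $S\in P$, with
\[
0\leq z_{S}(P)\leq d_{S},\qquad\sum_{S\in P}z_{S}(P)=\min\{r,d(P)\}.
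\]
Thus the manager cannot withhold resource that someone demands. The \emph{residual} of $S$ in $P$ is $r_{S}(P)=r-d(P\setminus\{S\})$, and every rule satisfies
\begin{equation}\label{floor}
z_{S}(P)\geq\min\{d_{S},r_{S}(P)\}.
\end{equation}
The associated partition function is $V(S|P)=F(S,z_{S}(P))$.

Guti\'{e}rrez et al. (2016) refer to the game reduced to a block without giving a formula for it. We take it to mean that the other blocks stay as they are and the rule is applied to the new partition. For $S\in P$ and $\emptyset\neq T\subseteq S$, let $v^{-}_{S,P}(T)$ and $v^{+}_{S,P}(T)$ be the minimum and the maximum of
\[
V\big(T\,\big|\,(P\setminus\{S\})\cup Q\big)
\]
over the partitions $Q$ of $S$ with $T\in Q$. Both equal $V(S|P)$ when $T=S$.

\begin{definition}
A block $S$ is pessimistically stable in $P$ if $v^{-}_{S,P}$ has a non-empty core, that is, if some division of $V(S|P)$ gives every $T\subseteq S$ at least $v^{-}_{S,P}(T)$. It is optimistically stable if the same holds for $v^{+}_{S,P}$.
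\end{definition}

Optimistic stability implies pessimistic stability. For $S=N$ these are the two cores studied by Guti\'{e}rrez et al. (2016). Their Definition 11 now reads as follows, in either sense of stability.

\begin{definition}
A partition $P$ is partitionally stable if all its blocks are stable in $P$, and no union $U$ of two or more blocks is stable in the partition $P_{U}$ obtained by merging them.
\end{definition}

Our examples are versions of the direct market of Shapley and Shubik (1969). An \emph{activity} is a triple $a=(T_{a},z_{a},\phi_{a})$ with $\emptyset\neq T_{a}\subseteq N$ and $z_{a},\phi_{a}>0$. A finite list of activities defines an $LPP$ situation with private resources $0,1,\dots,n$. Firm $i$ owns one unit of resource $i$ and one of resource $0$. Good $a$ needs one unit of each resource in $T_{a}$, $|T_{a}|$ units of resource $0$ and $z_{a}$ units of the common-pool resource, and it sells for $\phi_{a}+cz_{a}$. Resource $0$ supplies the required positive row, and its constraint is redundant. Therefore
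\begin{equation}\label{direct}
F(S,z)=\max\Big\{\sum_{a}\phi_{a}x_{a}\ :\ \sum_{a:\,i\in T_{a}}x_{a}\leq 1\ \ (i\in S),\ \ \sum_{a}z_{a}x_{a}\leq z,\ \ x\geq 0\Big\},
\end{equation}
where only activities with $T_{a}\subseteq S$ are used. Every feasible plan satisfies $\sum_{a}|T_{a}|x_{a}\leq|S|$.

\section{Stable partitions with few coalitions}

In this section the manager is free to choose the rule.

\subsection{The upper bound}

A rule \emph{protects} $P$ if, in every other partition $P'$, the surviving blocks of $P$ are served first:
\[
z_{X}(P')=d_{X}\min\{1,\ r/d(P\cap P')\}\qquad\text{for all }X\in P\cap P'.
\]
Any admissible awards at $P$ extend to a rule that protects $P$, for instance by rationing what remains proportionally among the new blocks.

\begin{lemma}\label{easy}
Under a rule that protects $P$, a block $S\in P$ is optimistically stable in each of the following cases:
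\begin{itemize}
\item[a)] $z_{S}(P)=d_{S}$;
\item[b)] $r_{S}(P)\leq 0$;
\item[c)] $|S|\leq 2$ and $z_{S}(P)=r_{S}(P)$.
\end{itemize}
\end{lemma}

\begin{proof}
Case a) follows from (F3). In case b), every proper part of $S$ receives nothing after a split, so any non-negative division is in the core. In case c) there is nothing to prove for a singleton. If a pair splits, its members together receive at most $r_{S}(P)=z_{S}(P)$. By (F1) and (F2) their profits add up to at most $V(S|P)$.
\end{proof}

Demands need not be monotone or superadditive. The next observation requires neither property.

\begin{lemma}\label{chain}
Let $Y$ be a non-empty coalition and $\gamma>0$. Either $Y$ splits into two coalitions with demands at least $\gamma$, or it splits into $Y_{1}$, $\{j\}$, $Y_{2}$ with $d_{Y_{1}},d_{Y_{2}}<\gamma$, where $Y_{1}$ and $Y_{2}$ may be empty.
\end{lemma}

\begin{proof}
Order $Y$. Let $j$ be the last member of the shortest initial segment with demand at least $\gamma$, or the last member of $Y$ if there is no such segment. Let $Y_{1}$ and $Y_{2}$ consist of the members before and after $j$. Then $d_{Y_{1}}<\gamma$. If $d_{Y_{2}}\geq\gamma$, then $Y_{1}\cup\{j\}$ and $Y_{2}$ give the first alternative.
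\end{proof}

\begin{theorem}\label{upper}
For any positive demands $(d_{S})$ and cap $r$ there are a partition $P$ with at most five blocks and a rule such that, in every $LPP$ situation with these demands and cap, all blocks of $P$ are optimistically stable. The rule protects $P$, and at most one block has award zero in $P$.
\end{theorem}

\begin{proof}
If $d_{N}\leq r$, take $P=\{N\}$. Otherwise it is enough to find a partition with at most five blocks of one of two types. Empty sets are discarded throughout.

\emph{Type I.} $P=O\cup\{Z\}$, where $d(O)\leq r$ and $|Z|\leq 2$. The blocks of $O$ receive their demands and $Z$ receives $\min\{d_{Z},r-d(O)\}$. Cases a) and c) of Lemma \ref{easy} apply.

\emph{Type II.} $P$ consists of a family $O$ with $\gamma=r-d(O)>0$, two blocks with demands at least $\gamma$, and at most one further block. The blocks of $O$ receive their demands, the next two receive $\gamma/2$ each, and the last receives nothing. Every block outside $O$ has a non-positive residual, so cases a) and b) apply.

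Call a coalition \emph{large} if its demand is at least $r$. Two disjoint large coalitions, together with the remaining firms, give Type II with $O=\emptyset$. Suppose that there are no two such coalitions. Take an inclusion-minimal large coalition $W$ and $j_{0}\in W$. Neither $M=W\setminus\{j_{0}\}$ nor $M'=N\setminus W$ contains a large coalition. If $d_{M}+d_{M'}\leq r$, then $\{M,M',\{j_{0}\}\}$ is of Type I.

Otherwise choose $X\subseteq M$ and $X'\subseteq M'$ with $d_{X}+d_{X'}\geq r$ and $|X|+|X'|$ as small as possible. Neither set is large, so both are non-empty. Pick $i\in X$ and $i'\in X'$. By minimality,
\[
\gamma=r-d_{X\setminus\{i\}}-d_{X'}>0,\qquad\gamma'=r-d_{X}-d_{X'\setminus\{i'\}}>0.
\]
Exchanging the two sets if necessary, assume that $\gamma\leq\gamma'$. Then
\begin{equation}\label{twice}
d_{X\setminus\{i\}}+d_{X'\setminus\{i'\}}=2r-\gamma-\gamma'-(d_{X}+d_{X'})\leq r-2\gamma.
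\end{equation}
Apply Lemma \ref{chain} to the set $Y$ of firms outside $X\setminus\{i\}$ and $X'$, which contains $i$. The first alternative gives a partition of Type II with $O=\{X\setminus\{i\},X'\}$ and at most four blocks. In the second alternative, consider
\[
X\setminus\{i\},\qquad X'\setminus\{i'\},\qquad Y_{1},\qquad Y_{2},\qquad\{i',j\}.
\]
By (\ref{twice}), the first four sets demand less than $r$ in total. This partition is of Type I.
\end{proof}

The condition on mergers can be met without additional blocks, although the partition and the rule may then depend on the technology.

\begin{corollary}\label{five}
For every $LPP$ situation and either sense of stability, there is a rule under which some partition with at most five blocks is partitionally stable.
\end{corollary}

\begin{proof}
Consider the pairs formed by a partition $P$ and a rule protecting it such that all blocks of $P$ are stable and at most one has award zero. Choose a pair with $|P|$ minimal. By Theorem \ref{upper}, $|P|\leq 5$. Suppose that a union $U$ of two or more blocks is stable in $P_{U}=O\cup\{U\}$.

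If $d(O)\geq r$, then $V(U|P_{U})=0$. However, $U$ contains a block $X$ of $P$ with a positive award in $P$. By protection, $X$ has a positive award in every partition containing it, so $v^{-}_{U,P_{U}}(X)>0$. Since all values are non-negative, $U$ is not stable.

Hence $d(O)<r$, and the blocks of $O$ receive their demands in $P_{U}$. Define a new rule that protects $P_{U}$ and has the same awards at $P_{U}$. In a partition $O\cup Q$, where $Q$ splits $U$, it rescales the old awards of the blocks of $Q$ so that they add up to $\min\{d(Q),r-d(O)\}$. Their old total was at least this amount, so none of them increases, and $U$ remains stable. The blocks of $O$ have positive awards and are stable by Lemma \ref{easy}a). This contradicts the minimality of $|P|$.
\end{proof}

\subsection{The lower bound}

The next example shows that two blocks do not suffice, even with the weaker notion of stability and a rule tailored to the technology.

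\begin{example}\label{fourteen}\normalfont
Let $n=14$, $r=1104$ and $d_{S}=d(|S|)$, where
\[
d(1)=1,\quad d(2)=3,\quad d(3)=200,\quad d(4)=300,\quad d(s)=100s\ \ (s\geq 5).
\]
Use one activity $(S,d_{S},d_{S})$ for each coalition. Since $d(s)/s$ is non-decreasing, (\ref{direct}) gives $F(S,z)=\min\{z,d_{S}\}$.

Let $S$ have size $s$ in a partition $P$ with at most two blocks, and let $t\in\{s-1,s-2\}$. By (\ref{floor}) and $2d(1)\leq d(2)$, every subset of $S$ of size $t$ has pessimistic value at least $\min\{d(t),r-d(14-s)-d(s-t)\}$. Averaging over these subsets, stability requires
\[
z_{S}(P)\geq\tau(s)=\frac{s}{t}\min\{d(t),\ r-d(14-s)-d(s-t)\}.
\]
The table gives a choice of $t$ and a lower bound on the resulting $\tau(s)$.
\[
\small\setlength{\arraycolsep}{3pt}
\begin{array}{c|cccccccccccc}
s&3&4&5&6&7&8&9&10&11&12&13&14\\ \hline
t&2&3&3&4&5&6&7&8&9&11&12&13\\
\tau(s)\geq&4.5&137&333&450&561&668&772&1000&1100&1200&1193&1187
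\end{array}
\]
We have $\tau(s)>r$ for $s\geq 12$, and $\tau(s)+\tau(14-s)>r$ for $3\leq s\leq 7$. Thus, under every rule, every partition with at most two blocks has a block that is not pessimistically stable.
\end{example}

To exclude four blocks we need to make a rationed block unstable without changing any demand. The difficulty is that a coalition can imitate its subcoalitions. If many profitable deviations fitted efficiently into a coalition with low demand, the block could reproduce their profit with little resource. The graph in the following proof prevents this.

\begin{lemma}\label{break}
Fix positive demands, a cap, a rule and a block $S\in P$ of size $s\geq m^{2}$, where $m\geq 5$ is an integer. Suppose that, for some $\rho>0$,
\begin{itemize}
\item[(i)] $d_{U}\geq\rho|U|$ for all $U\subseteq S$ with $2\leq|U|\leq 4s/m$;
\item[(ii)] $r_{S}(P)-\sum_{i\in S}d_{\{i\}}\geq 3m\rho$;
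\item[(iii)] $z_{S}(P)<\min\{d_{S},\rho s\}$.
\end{itemize}
Then there is an $LPP$ situation with these demands and cap in which $S$ is not optimistically stable in $P$.
\end{lemma}

\begin{proof}
\emph{The graph.} Take $G=\lfloor s/\binom{m}{2}\rfloor$ complete graphs on $m$ vertices. Join them in a chain so that consecutive ones share one vertex and no other two meet. Duplicate distinct edges of the first one until there are exactly $s$ edges, and identify the edges with the members of $S$. The resulting multigraph is connected.

The \emph{star} of a vertex is the set of edges incident with it. Each star has between $m-1$ and $3m$ members, and each firm in $S$ lies in exactly two stars. An independent set has at most one vertex in each complete graph, so its stars cover at most $(G+1)(m-1)\leq 4s/m$ firms.

\emph{The technology.} Introduce an activity $(T,\rho|T|,|T|)$ for each star $T$. For $U\subseteq N$, let $w(U)\leq|U|$ be the largest profit that $U$ can earn from these activities with unlimited common-pool resource. Add the activities
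\[
\big(U,\ d_{U},\ w(U)+\varepsilon|U|^{2}\big),\qquad\emptyset\neq U\subseteq N,
\]
where $\varepsilon>0$. Any plan $x$ of a coalition $U$ satisfies $\sum_{a}w(T_{a})x_{a}\leq w(U)$, because each activity can be replaced by an optimal combination of stars. The terms in $\varepsilon$ contribute at most $\varepsilon|U|^{2}$, with equality only when the added activity of $U$ is run at level one. This is therefore the unique optimal plan with unlimited resource, and the demand of $U$ is exactly $d_{U}$.

\emph{The profit of $S$.} Call a non-empty $U\subseteq S$ \emph{tight} if $w(U)=|U|$. An optimal combination of stars for a tight set puts non-negative weights on the vertices. The two weights on an edge add up to $1$ if the edge is in $U$, and to $0$ otherwise. If some weight lies strictly between $0$ and $1$, so do the neighbouring weights, and connectedness gives $U=S$. Otherwise the weights indicate an independent set, and $2\leq|U|\leq 4s/m$. By (i), every tight $U\neq S$ has $d_{U}\geq\rho|U|$.

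Consider (\ref{direct}) for $S$ with $z=z_{S}(P)$ and $\varepsilon=0$. Its value is at most $s$. A plan of value $s$ would use only activities with $T_{a}$ tight and would have $\sum_{a}|T_{a}|x_{a}=s$. Each such activity needs at least $\min\{\rho,d_{S}/s\}$ units of the resource per member, contrary to (iii). So the maximum is less than $s$. The feasible set is compact and independent of $\varepsilon$, so $V(S|P)<s$ for all sufficiently small $\varepsilon>0$.

\emph{The deviations.} Let a star $T$ leave while the rest of $S$ splits into singletons. By (\ref{floor}), (i) and (ii), it receives at least $\rho|T|$. Hence $v^{+}_{S,P}(T)\geq|T|$. Adding the core constraints of all the stars gives $2V(S|P)\geq 2s$, so the core is empty.
\end{proof}

\begin{theorem}\label{lower}
There are a set of firms, a cap and positive demands, depending only on coalition size, with the following property. For every partition $P$ with at most four blocks and every rule, there is an $LPP$ situation with these demands and cap in which some block of $P$ is not optimistically stable.
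\end{theorem}

\begin{proof}
Let $\ell$ be a sufficiently large integer. Asymptotic notation refers to $\ell\to\infty$ and is uniform over partitions. Put
\[
m=\ell^{2},\quad y=\ell^{16},\quad n=20y,\quad s_{0}=\frac{4n}{m}=80\ell^{14},\quad h(k)=\ell^{3}\big(\max\{k,0\}\big)^{3/4}.
\]
The function $h$ is non-decreasing, and it is concave and subadditive on $[0,\infty)$. For $|S|=s\geq 2$ let $d_{S}=d(s)$, where
\[
d(s)=\begin{cases}
3s,&2\leq s\leq s_{0},\\
s+h(s-y),&s_{0}<s<7y,\\
s-\frac{1}{2}h\big(2(9y-s)\big),&7y\leq s<9y,\\
10y+\frac{1}{4}(s-9y),&9y\leq s\leq 10y,\\
21y,&s>10y.
\end{cases}
\]
Then $0<d(s)\leq 3s$. Choose $r\in(n-1,n)$ different from every sum of three of these values, and let $\kappa>0$ be its distance from the set of such sums. Finally, put $d(0)=0$ and $d(1)=\min\{1,\kappa/2\}/n$.

Call a block \emph{small} if its size is at most $s_{0}$. Call it \emph{exposed} if it is not small and its residual is at least $10m$.

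\medskip
\noindent\emph{Claim.} Every partition $P$ with at most four blocks satisfies at least one of the following:
\begin{itemize}
\item[(A)] the exposed blocks demand more than $r$ in total;
\item[(B)] $d(P)>r$, and $P$ has four blocks, none of them small and at least three of them exposed.
\end{itemize}

We first deduce the theorem. For blocks that are not small and for $\rho\leq 3$, the size condition and condition (i) of Lemma \ref{break} hold. If an exposed block receives less than its demand, the lemma applies to it with $\rho=3$. Otherwise (A) is impossible, so (B) holds and three blocks receive their demands. The fourth block $S$ then receives
\[
z_{S}(P)=r_{S}(P)<d_{S}\leq 3|S|.
\]
This award is non-negative, so it is at least $\kappa$ by the choice of $r$. Take $\rho=\min\{3,r_{S}(P)/(6m)\}$. Condition (ii) holds because $n\,d(1)\leq r_{S}(P)/2$, and (iii) holds because $|S|>6m$. The lemma applies again.

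To prove the claim, let the blocks $S_{1},\dots,S_{4}$ have sizes $s_{1}\geq s_{2}\geq s_{3}\geq s_{4}\geq 0$, allowing empty ones. Write $e(s)=d(s)-s$. Then $|e(s)|=O(\ell^{15})=o(y)$ for $s<9y$, and $y/4\leq e(s)\leq y$ for $9y\leq s\leq 10y$. The residual $r_{i}$ of $S_{i}$ satisfies
\begin{equation}\label{residual}
r_{i}>s_{i}-\sum_{k\neq i}e(s_{k})-1.
\end{equation}

\emph{Case 1: $s_{1}>10y$.} At most one other block has size $9y$ or more, and none exceeds $10y$. Thus $r_{1}\geq 9y-o(y)$, so $S_{1}$ is exposed. Since $d(s_{1})>r$, (A) holds.

\emph{Case 2: $9y\leq s_{2}\leq s_{1}\leq 10y$.} Here $r_{1},r_{2}\geq 8y-o(y)$ and $d(s_{1})+d(s_{2})\geq n>r$. So (A) holds.

\emph{Case 3: $s_{2}<9y\leq s_{1}\leq 10y$.} Write $s_{1}=9y+u$ and $s_{2}=9y-j$, with $0\leq u\leq y$ and $j\geq 1$. Then
\[
e(s_{1})=y-\tfrac{3}{4}u,\qquad s_{3}+s_{4}=2y+j-u.
\]
Since $s_{2}\geq 10y/3$, (\ref{residual}) shows that $S_{1}$ and $S_{2}$ are exposed. Also $s_{3}\geq y/2$, so $S_{3}$ is not small.

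If $S_{4}$ is small, then $s_{3}\geq 2y-u-o(y)$ and $r_{3}\geq y-u/4-o(y)$. So $S_{3}$ is exposed. The first three blocks demand at least $n+y/4-o(y)$, and (A) holds.

If $S_{4}$ is not small, we have $d(P)\geq n+y/4-o(y)>r$, and for (B) it remains to show that $S_{3}$ is exposed. From $s_{3}\geq y+(j-u)/2$ and (\ref{residual}),
\[
r_{3}>j/2-e(s_{2})-e(s_{4})-1.
\]
For $j>2y$ the right side is at least $y-o(y)$. For $j\leq 2y$ we have $e(s_{2})=-h(2j)/2$, and $s_{4}\leq y+j/2$ gives $e(s_{4})\leq h(j/2)$. Therefore
\[
r_{3}>\ell^{3}j^{3/4}\big(2^{-1/4}-2^{-3/4}\big)-1>\ell^{3}/5-1\geq 10m.
\]

\emph{Case 4: $s_{1}<9y$.} Now $s_{3}>y$ and $r_{i}\geq s_{i}-o(y)$, so the first three blocks are exposed. It suffices to show that the blocks which are not small demand more than $r$. This gives (A) if $S_{4}$ is small, and (B) otherwise. Among these blocks, only those of size at least $7y$ have $e<0$, and there are at most two of them.

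Suppose that there is at most one. Its excess $e$ is at least $-h(4y)/2$, and some block has size in $[11y/3,7y)$. The total in question is then at least
\[
n-s_{0}+h(8y/3)-\tfrac{1}{2}h(4y)>n-80\ell^{14}+\ell^{15}/2>r.
\]

Suppose that there are two, of sizes $9y-j_{1}$ and $9y-j_{2}$, and put $J=j_{1}+j_{2}\leq 4y$. Then $s_{3}+s_{4}=2y+J$, and concavity gives
\[
e(s_{1})+e(s_{2})=-\tfrac{1}{2}h(2j_{1})-\tfrac{1}{2}h(2j_{2})\geq-h(J).
\]
If $S_{4}$ is not small, monotonicity and subadditivity give
\[
e(s_{3})+e(s_{4})=h(s_{3}-y)+h(s_{4}-y)\geq h(J),
\]
so $d(P)\geq n>r$. If $S_{4}$ is small, then $s_{3}-y\geq J+y/2$. By concavity,
\[
h(J+y/2)-h(J)\geq h(9y/2)-h(4y)>\ell^{15}/4>s_{0}.
\]
The first three blocks therefore demand more than $n$. This proves the claim.
\end{proof}

\section{Symmetric rationing rules}

A rule is \emph{symmetric} if blocks of the same partition with equal demands receive equal awards. The proportional rule $z_{S}(P)=d_{S}\min\{1,r/d(P)\}$ is symmetric, as are constrained equal awards, constrained equal losses and the Talmud rule. We now show that Corollary \ref{five} has no counterpart for such rules.

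A \emph{pattern} assigns a sign $\chi(S,P)\in\{+1,-1\}$ to every pair with $S\in P$, subject only to $\chi(S,P)=+1$ when $|S|\leq 2$. An $LPP$ situation \emph{realizes} $\chi$ under a rule if $S$ is stable in $P$ in both senses when $\chi(S,P)=+1$, and in neither sense when $\chi(S,P)=-1$. Let $k(P)$ be the number of blocks of $P$ with at least two members.

\begin{theorem}\label{universal}
Let $\chi$ be a pattern.
\begin{itemize}
\item[a)] Some $LPP$ situation realizes $\chi$ under the proportional rule.
\item[b)] If $\chi(S,P)$ depends only on $S$ and $k(P)$, a single $LPP$ situation realizes $\chi$ under every symmetric rule.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $s=|S|$ and $t=|T|$.

\emph{Demands and awards.} Let $r=1$, and let singletons have a small demand $\delta>0$, to be chosen last. For $s\geq 2$ choose $d_{S}\in[2,4)$ so that
\begin{equation}\label{mono}
d_{T}\leq d_{S}\quad\text{and}\quad d_{T}/t>d_{S}/s\qquad\text{whenever }T\subsetneq S,\ t\geq 2.
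\end{equation}
In part b) take $d_{S}=2$. In part a) take numbers sufficiently close to $2+s/n$ that are linearly independent over the rationals.

For $S\in P$ with $s\geq 2$, let $\omega(S,P)$ be the total demand of the other blocks with at least two members, and put
\[
\zeta(S,P)=\frac{d_{S}}{d_{S}+\omega(S,P)}\leq 1.
\]
For fixed $S$, this number determines $P$ in part a) and $k(P)$ in part b). In both parts it determines $\chi(S,P)$. The singletons together receive at most $n\delta$, and under the rules considered the other blocks share the rest in proportion to their demands. Hence
\begin{equation}\label{award}
(1-n\delta)\,\zeta(S,P)\leq z_{S}(P)\leq\zeta(S,P).
\end{equation}

\emph{The technology.} For $s\geq 2$ and $z\geq 0$ define
\[
\psi_{S}(z)=\frac{z}{(4-d_{S})z+d_{S}}.
\]
This function is strictly increasing and strictly concave, with
\[
\psi_{S}(0)=0,\qquad\psi_{S}(\zeta(S,P))=\frac{1}{4+\omega(S,P)},\qquad\psi_{S}(d_{S})=\frac{1}{5-d_{S}}.
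\]
By (\ref{mono}), for $T\subsetneq S$, $t\geq 2$ and $z>0$,
\begin{equation}\label{compare}
\psi_{T}(z)<\frac{z}{(4-d_{S})z+d_{S}t/s}=\psi_{S}(zs/t).
\end{equation}
For small $\eta>0$, use the activities $(\{i\},\delta,\delta)$ for $i\in N$ and, for $s\geq 2$ and all $P\ni S$,
\[
\big(S,\ d_{S},\ s\psi_{S}(d_{S})\big)\qquad\text{and}\qquad\big(S,\ \zeta(S,P),\ s\psi_{S}(\zeta(S,P))+\chi(S,P)\,s^{2}\eta\big).
\]

We check that $F(S,z)=\phi$ for every listed activity $(S,z,\phi)$ with $s\geq 2$. Let $z'\mapsto\alpha+\pi z'$ be the tangent of $\psi_{S}$ at $z$, so that $\alpha,\pi>0$. For every other listed pair $(T,z')$ with $T\subseteq S$ and $t\geq 2$,
\[
t\psi_{T}(z')<t\alpha+s\pi z'.
\]
This follows from strict concavity if $T=S$, and from (\ref{compare}) otherwise. There are finitely many such inequalities, and none involves $\eta$ or $\delta$. Put $\alpha'=\phi/s-\pi z$, which is within $n\eta$ of $\alpha$. For all sufficiently small $\eta$ and $\delta$ we have $\alpha'>\delta$, and every activity available to $S$ satisfies $\phi_{a}\leq|T_{a}|\alpha'+s\pi z_{a}$. Thus (\ref{direct}) gives
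\[
F(S,z')\leq s\alpha'+s\pi z'=\phi+s\pi(z'-z)\qquad\text{for all }z'\geq 0.
\]
Hence $F(S,z)=\phi$, and $F(S,z')<\phi$ for $z'<z$.

Moreover, by (\ref{mono}) and $\max\{\delta,\frac{1}{4}+n\eta\}<\frac{1}{3}$, no activity available to $S$ earns more than $1/(5-d_{S})$ per member. So $F(S,\cdot)$ first reaches its maximum at $d_{S}$, and the demands are the prescribed ones.

\emph{Stability.} Fix $\eta$. By (\ref{award}) and (F1), $V(S|P)$ lies between $1-n\delta$ and $1$ times $F(S,\zeta(S,P))$. We can therefore choose $\delta$, independently of the rule, so that
\begin{equation}\label{percapita}
\left|\frac{V(S|P)}{s}-\frac{1}{4+\omega(S,P)}-\chi(S,P)\,s\eta\right|<\frac{\eta}{2}\qquad\text{and}\qquad\frac{V(S|P)}{s}>\delta
\end{equation}
whenever $S\in P$ and $s\geq 2$.

Suppose that $\chi(S,P)=+1$. After a split of $S$, a part $T$ with $t\geq 2$ faces a value of $\omega$ at least $\omega(S,P)$. Since $t\leq s-1$, (\ref{percapita}) shows that it earns less per member than $S$. A singleton earns at most $\delta$. So the equal division of $V(S|P)$ lies in the core of $v^{+}_{S,P}$.

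Suppose that $\chi(S,P)=-1$, so that $s\geq 3$. For each $i\in S$, only one partition of $S$ contains $S\setminus\{i\}$, and there this coalition faces exactly $\omega(S,P)$. By (\ref{percapita}),
\[
v^{-}_{S,P}(S\setminus\{i\})>\frac{s-1}{s}\,V(S|P).
\]
Adding these inequalities over $i$ shows that the core of $v^{-}_{S,P}$ is empty.
\end{proof}

\begin{corollary}\label{none}
The following statements hold in both senses of stability.
\begin{itemize}
\item[a)] For every $n\geq 3$ there is an $LPP$ situation in which, under every symmetric rule, each partition into stable blocks has at least $n/2$ blocks.
\item[b)] For every $n\geq 8$ there is an $LPP$ situation with no partitionally stable partition under any symmetric rule.
\item[c)] Under the proportional rule, non-existence also occurs for $n=7$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), give sign $-1$ to all blocks with three or more members. For the other parts, note that pairs are always stable when a pattern is realized. A partitionally stable partition therefore has at most one singleton.

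For c), among blocks with three or more members give sign $+1$ only to the triple in partitions of shape $(3,2,2)$ and to the block of four in partitions of shape $(4,3)$. A partitionally stable partition must have shape $(2,2,2,1)$ or $(3,2,2)$. In the first, the singleton and a pair merge into a stable block. In the second, the two pairs do.

For b), let $u=4$ if $n$ is even and $u=5$ if $n$ is odd. Let $\mathcal{X}$ be the family of coalitions of size $u$ that contain firms $1$ and $2$. Among blocks with three or more members, give sign $+1$ only to
\begin{itemize}
\item members of $\mathcal{X}$, when $k(P)=1+(n-u)/2$, a number that is at least $3$;
\item complements of members of $\mathcal{X}$, when $k(P)=2$.
\end{itemize}
Suppose that $P$ is partitionally stable. If it contains $N\setminus X$ with $X\in\mathcal{X}$, then $k(P)=2$, and the other non-singleton block is $X$ with at most one firm removed. That block has at least three members and meets $\{1,2\}$, so it is unstable. Thus $P$ contains no such complement.

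If $P$ contains some $X\in\mathcal{X}$, its other blocks are pairs, since $n-u$ is even. There are at least two of them, and they merge into the stable block $N\setminus X$. In the remaining case, $P$ consists of pairs and, for odd $n$, one singleton. Two suitable pairs, together with the singleton if there is one, merge into a stable member of $\mathcal{X}$. Each case is a contradiction.
\end{proof}

\section{Concluding remarks}

A manager who knows only the demands and the cap can always keep the firms within five optimistically stable coalitions, and cannot always do so with four. Requiring equal treatment of equal demands raises the worst case to at least $n/2$ coalitions and can leave no partitionally stable partition.

For the pessimistic core, or for a manager who knows the technology, our results place the worst-case number between three and five, and we have not determined it. The number of firms in Theorem \ref{lower} is very large and has not been optimized. Finally, our constructions use $n+1$ private resources and at least exponentially many goods. It would be of interest to know which of the lower bounds survive when either number is fixed.

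\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Apt, K. R. and Witzel, A. (2009). A generic approach to coalition formation. \emph{International Game Theory Review} 11, 347--367.
\item Aumann, R. J. and Dr\`{e}ze, J. H. (1974). Cooperative games with coalition structures. \emph{International Journal of Game Theory} 3, 217--237.
\item Funaki, Y. and Yamato, T. (1999). The core of an economy with a common pool resource: a partition function form approach. \emph{International Journal of Game Theory} 28, 157--171.
\item Guti\'{e}rrez, E., Llorca, N., S\'{a}nchez-Soriano, J. and Mosquera, M. A. (2016). On the effects of a common-pool resource on cooperation among firms with linear technologies. arXiv:1602.00525.
\item Guti\'{e}rrez, E., Llorca, N., S\'{a}nchez-Soriano, J. and Mosquera, M. A. (2017). Equilibria in a competitive model arising from linear production situations with a common-pool resource. \emph{TOP} 25, 394--401.
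\item Guti\'{e}rrez, E., Llorca, N., S\'{a}nchez-Soriano, J. and Mosquera, M. A. (2018). Sustainable allocation of greenhouse gas emission permits for firms with Leontief technologies. \emph{European Journal of Operational Research} 269, 5--15.
\item Guti\'{e}rrez, E., Llorca, N., Mosquera, M. A. and S\'{a}nchez-Soriano, J. (2019). On horizontal cooperation in linear production processes with a supplier that controls a limited resource. \emph{Mathematical Methods of Operations Research} 90, 169--196.
\item Lee, H., Hildebrand, R. and B\"{u}y\"{u}ktahtak{\i}n, \.{I}. E. (2026). Cooperative integer programming games: core stability and optimal coalition structures. arXiv:2609.11116.
\item Owen, G. (1975). On the core of linear production games. \emph{Mathematical Programming} 9, 358--370.
\item Shapley, L. S. and Shubik, M. (1969). On market games. \emph{Journal of Economic Theory} 1, 9--25.
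\item Thrall, R. M. and Lucas, W. F. (1963). $N$-person games in partition function form. \emph{Naval Research Logistics Quarterly} 10, 281--298.
\item Yang, J. (2023). Partition-based stability of coalitional games. arXiv:2304.10651.
\end{list}

\end{document}
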